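# Hamiltonian sufficiency in optimal control below Lipschitz regularity: a logarithmic condition and its sharpness in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the Lipschitz assumptions of the Hamiltonian approach to sufficiency can be lowered when nothing is known about how the controls vary from one extremal to another. For semiconvex Hamiltonians, the maximised one among them, we prove that the Cartan form is exact along every flow whose modulus of continuity $\mu$ is of logarithmic type and satisfies $\int_0 r\log(1/r)\,\mu(r)^{-2}dr=\infty$. In $\mathbb R^n$ a log-Lipschitz flow with a merely injective projection is then enough to compare costs. Among moduli of logarithmic type the integral condition is also necessary for exactness, if Hilbert state spaces are allowed. For every $\gamma<1$, exactness fails along a $\gamma$-Hölder family of normal extremals of a smooth finite dimensional problem, whose dimension depends on $\gamma$.

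***MSC Classification.*** 49K15, 49L99

## 1 Introduction

Weierstrass's method proves that an extremal is optimal by embedding it in a family along which the Cartan form $p\,dx-H\,dt$ is exact. In optimal control the maximised Hamiltonian is not differentiable, and one has to decide how regular the family must be. Stefani and Zezza [9] propose a set of minimal conditions. The main ones are that the flow emanating from a horizontal Lagrangian submanifold is Lipschitz and that its projection is bi-Lipschitz. These two conditions involve the state and the costate only, not the controls.

Are they really minimal? The question has a practical side, since extremal flows have logarithmic singularities as soon as the control ranges in a disc [4]. One might expect any Hölder exponent above $1/2$ to do, because $\int p\,dx$ then exists as a Young integral. This is false. For a modulus of continuity $\mu$ of logarithmic type (Definition 2.1), the relevant condition is

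$$\int_0^{1/2}\frac{r\log(1/r)}{\mu(r)^2}\,dr=\infty . \tag{1.1}$$

It holds for $r\log^a(1/r)$ exactly when $a\le1$. It holds for $r\log(1/r)(\log\log (1/r))^a$ exactly when $a\le 1/2$, so it is not Osgood's condition.

The results are the following.

- Under (1.1) the Cartan form is exact along every family, with modulus $\mu$, of characteristics of a semiconvex Hamiltonian. The state space can be any separable Hilbert space (Theorem 3.2).
- The comparison of costs of [9] follows in two situations: when the characteristics depend on their end point with modulus $\mu$, and when, in $\mathbb R^n$, they form a flow with modulus $\mu$ and injective projection (Theorem 3.5).
- If $\mu$ is of logarithmic type and (1.1) fails, then exactness and the first of these sufficient conditions fail for a smooth problem in $\ell^2$. For $\mu(r)=r^\gamma$, $\gamma<1$, they fail for a smooth problem in some $\mathbb R^{n(\gamma)}$ (Theorem 4.4).

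The closest earlier results are Lemma 3.3 and Theorem 3.9 of [9]. Lipschitz fields are also the tool of the later sufficiency proofs in [1] and [2]. Piccoli and Sussmann [8] introduced presyntheses and proved their optimality under weak differentiability conditions, which may fail on thin sets. The constancy of the cost along regular families of extremals belongs to the theory of envelopes, see [10].

Some of our tools come from other fields. Bounding a defect by a flux through small scales is the method of [6] and [5] for the Euler equations. The counterexamples descend from Whitney's function which is not constant on an arc of critical points [11]. Distributing scales cyclically among finitely many coordinates is Assouad's device [3], whose link with Whitney's example is due to Hajłasz [7]. Those examples are static. Here every scale rotates with its own frequency, and this is what reconciles a convex Hamiltonian with exponents close to $1$.

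### 1.1 The problem

Let $E$ be a separable real Hilbert space, the main case being $E=\mathbb R^n$. We consider the cost

$$J(t,\xi,\upsilon)=\alpha(\xi(0))+\int_0^t f^0(\tau,\xi(\tau),\upsilon(\tau))\,d\tau,\qquad t\le T,$$

on the *admissible* couples, those satisfying

$$\dot\xi=f(\tau,\xi,\upsilon),\qquad \upsilon(\tau)\in U\quad\text{a.e.}$$

Here $U$ is a compact subset of a Hilbert space. The functions $\alpha,f,f^0$ are smooth, and they and their derivatives are bounded on bounded sets. We minimise $J$ with $t$ and $\xi(t)$ given. End point constraints and a final cost are then handled as in [9]. A *strong local minimiser* is a minimiser among uniformly close trajectories, whatever their controls.

## 2 Notations and preliminary results

The letters $c,C$ denote positive constants which may change from line to line.

**Definition 2.1.** A *modulus* is a function $\mu(r)=r\,L(\log_2(1/r))$, $0<r\le1$, where $L\geq1$ is nondecreasing. It is of *logarithmic type* if $L(2j)\le CL(j)$ for $j\geq1$.

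A family of curves $y\mapsto\lambda_y$ *has modulus* $\mu$ if, locally in $y$, the curves are uniformly bounded and
$$|\lambda_y(t)-\lambda_{y'}(t)|\le C\mu(r)\qquad\text{whenever } |y-y'|\le r\le 1,$$
for all $t$ at which both curves are defined.

A modulus of logarithmic type is $O(r^\gamma)$ for every $\gamma<1$. Condition (1.1) reads $\int_1^\infty jL(j)^{-2}dj=\infty$.

We use Young's theorem [12]. If $p,\xi$ are $\gamma$-Hölder curves in $E$ and $\gamma>1/2$, the Riemann sums of $\int\langle p,d\xi\rangle$ converge, and

$$\Big|\int_s^{s'}\langle p,d\xi\rangle-\langle p(s),\xi(s')-\xi(s)\rangle\Big|\le C|s'-s|^{2\gamma}. \tag{2.1}$$

The constant depends only on $\gamma$ and on the Hölder seminorms.

### 2.1 Hamiltonians and characteristics

We write $T^*M=E\times E$ for $M=E$, with points $\ell=(x,p)$ and projection $\pi\ell=x$. The graph of $d\alpha$ is denoted by $\Lambda$.

**Assumption 2.2.** The Hamiltonian $H_t(\ell)$ is measurable in $t$. On each ball, uniformly in $t$, the function $H_t$ is bounded and Lipschitz, and $H_t+C|\cdot|^2$ is convex.

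This assumption is in force throughout. A *characteristic* of $H$ is a Lipschitz curve $\lambda=(\xi,p)$ such that $g:=(-\dot p,\dot\xi)$ is a subgradient of $H_t$ at $\lambda(t)$ for a.e. $t$. On a given ball $g$ is bounded and

$$H_t(\ell)\geq H_t(\lambda(t))+\langle g(t),\ell-\lambda(t)\rangle-C|\ell-\lambda(t)|^2. \tag{2.2}$$

The pre-Hamiltonian and the maximised Hamiltonian are
$$F(t,\ell,u)=\langle p,f(t,x,u)\rangle-f^0(t,x,u),\qquad F_{\max}=\max_{u\in U}F .$$
By an *extremal* we mean a normal Pontryagin extremal, that is, a solution of the Hamiltonian system of $F(t,\cdot,\upsilon(t))$ along which $\upsilon(t)$ maximises $F$.

The Hamiltonian $F_{\max}$ satisfies Assumption 2.2. Extremals are characteristics of $F_{\max}$, because $F(t,\cdot,\upsilon(t))$ touches it from below. Smooth super-Hamiltonians, and maxima of finitely many of them, also satisfy the assumption.

### 2.2 Flows and presyntheses

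For a family of characteristics $\lambda_y=(\xi_y,p_y)$ starting on $\Lambda$ we set, as in [9],

$$\theta(t,y)=\alpha(\xi_y(0))+\int_0^t\big(\langle p_y,\dot\xi_y\rangle-H_\tau(\lambda_y)\big)\,d\tau .$$

If $\lambda_y$ is an extremal along which $H=F_{\max}$, this is its cost.

A *flow* over an open set $O\subseteq E$ is a choice, for each $y\in O$, of a characteristic $t\mapsto\mathcal H_t(y)$ on $[0,T]$ starting at $(y,d\alpha(y))$. Uniqueness of characteristics is not required.

A *presynthesis* on a relatively open set $\mathcal U\subseteq[0,T]\times E$ is a choice, for each $y=(t,x)\in\mathcal U$, of a characteristic $\lambda_y$ on $[0,t]$ with $\lambda_y(0)\in\Lambda$ and $\xi_y(t)=x$. We then put $S(y)=\theta(t,y)$.

Let $E=\mathbb R^n$ and let $\mathcal H$ be a continuous flow with every $\pi\mathcal H_t$ injective. By invariance of domain, $(t,y)\mapsto(t,\pi\mathcal H_t(y))$ is a homeomorphism onto a relatively open set $\mathcal U$. The flow therefore *induces* a presynthesis on $\mathcal U$.

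## 3 Optimality under the logarithmic condition

**Assumption 3.1.** The modulus $\mu$ is of logarithmic type and satisfies (1.1).

### 3.1 The Cartan form

**Theorem 3.2.** *Under Assumption 3.1, let $\lambda_s:[0,t]\to E\times E$, $s\in[s_1,s_2]$, be a family of characteristics with modulus $\mu$. Put $a(s)=\int_0^t(\langle p_s,\dot\xi_s\rangle-H_\tau(\lambda_s))\,d\tau$. Then*

$$a(s_2)-a(s_1)=\int_{s_1}^{s_2}\langle p_s(t),d\xi_s(t)\rangle-\int_{s_1}^{s_2}\langle p_s(0),d\xi_s(0)\rangle . \tag{3.1}$$

*Proof.* We may suppose $[s_1,s_2]=[0,\pi]$ and extend the family to an even $2\pi$-periodic one. Let $D(s)$ be the difference of the two sides of (3.1), computed on $[0,s]$.

*The flux.* For the two parameters $s$ and $s+h$, denote differences by $\Delta$ and arithmetic means by a bar. We have
$$\Delta\langle p,\dot\xi\rangle-\frac{d}{d\tau}\langle\bar p,\Delta\xi\rangle=\langle\bar g,\Delta\lambda\rangle .$$
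Applying (2.2) at each of the two characteristics gives
$$|\langle\bar g,\Delta\lambda\rangle-\Delta H|\le\tfrac12\langle\Delta g,\Delta\lambda\rangle+C|\Delta\lambda|^2 .$$
We integrate in time and use (2.1) with $\gamma=3/4$:

$$|D(s+h)-D(s)|\le\frac12\int_0^t\langle\Delta g,\Delta\lambda\rangle\,d\tau+Ch^{3/2}. \tag{3.2}$$

In particular $D$ is continuous. The function $g$ is bounded, and it is jointly measurable as an a.e. limit of difference quotients.

Suppose that $D(\pi)\neq0$. Since $h^{-1}\int_0^\pi(D(s+h)-D(s))\,ds\to D(\pi)$, inequality (3.2) yields

$$\Pi(h):=\frac1h\int_0^{2\pi}\!\!\int_0^t\langle\Delta g,\Delta\lambda\rangle\,d\tau\,ds\ \geq\ c\qquad\text{for all small }h>0. \tag{3.3}$$

*Averaging over scales.* Regard $g$ and $\lambda$ as functions of $s$ with values in $L^2(0,t;E\times E)$. Let $G_k$ and $Z_k$, $k\in\mathbb Z$, be the norms of their respective Fourier coefficients. By Parseval's identity,
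$$\sum_kG_k^2<\infty,\qquad \Pi(h)\le\frac Ch\sum_k\sin^2(kh/2)\,G_kZ_k .$$
Moreover $\sum_k\sin^2(kh/2)Z_k^2\le C\mu(2^{-j})^2$ for $h\le2^{-j}$. The mean of this inequality over $h\in[0,2^{-j}]$ gives

$$\sum_k\min(|k|,2^j)^2Z_k^2\le CL(j)^2 . \tag{3.4}$$

For large $j$, integrate (3.3) against $dh/h$ on $[2^{-2j},2^{-j}]$. We get $cj\le\sum_kw_kG_kZ_k$, where
$$w_k=\int_{2^{-2j}}^{2^{-j}}\frac{\sin^2(kh/2)}{h^2}\,dh\le C\min\big(2^{-j}k^2,\ |k|,\ 2^{2j}\big).$$
Let $I_j=\{k:2^{j/2}<|k|\le2^{4j}\}$. Then $w_k\le C\min(|k|,2^{4j})$ for all $k$, and outside $I_j$ the same bound holds with an extra factor $2^{-j/2}$. The Cauchy–Schwarz inequality, (3.4) and $L(4j)\le CL(j)$ give
$$\frac{j^2}{L(j)^2}\le C\Big(2^{-j}+\sum_{k\in I_j}G_k^2\Big).$$
The sets $I_j$ with $j=8^i$ are disjoint, so $\sum_i64^i/L(8^i)^2<\infty$. As $L$ is nondecreasing, $\int_1^\infty jL(j)^{-2}dj<\infty$. This contradicts (1.1). $\square$

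The next lemma is the form taken here by the identity $\mathcal H_t^*(p\,dx)=d\theta_t$ of [9].

**Lemma 3.3.** *Under Assumption 3.1, consider a flow or a presynthesis with modulus $\mu$, and let $1/2<\gamma<1$. Then, locally in the parameters and uniformly for $t$ in the common domain of $\lambda_y$ and $\lambda_{y'}$,*

$$\big|\theta(t,y')-\theta(t,y)-\langle p_y(t),\xi_{y'}(t)-\xi_y(t)\rangle\big|\le C|y'-y|^{2\gamma}. \tag{3.5}$$

*Proof.* Apply Theorem 3.2 along the segment from $y$ to $y'$, on which all the characteristics are defined on $[0,t]$. They start on $\Lambda$, so by Taylor's formula the last integral in (3.1) is the increment of $\alpha$. Then use (2.1). $\square$

### 3.2 Abstract sufficient conditions

In finite dimension the inverse of the projection needs no regularity at all.

**Lemma 3.4.** *Under Assumption 3.1, let $E=\mathbb R^n$ and let $\mathcal H$ be a flow with modulus $\mu$. If $X=\pi\mathcal H_t$ is injective for a given $t$, then $\alpha_t=\theta(t,\cdot)\circ X^{-1}$ is $C^1$ on $X(O)$, and $\mathcal H_t(O)$ is the graph of $d\alpha_t$.*

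*Proof.* The map $X$ is an open embedding. Write $\mathcal H_t(X^{-1}(x))=(x,P(x))$, so that $P$ and $\alpha_t$ are continuous. Take a small box $Q\subset X(O)$ whose preimage lies in a closed cube on which (3.5) holds, with $\gamma>n/(n+1)$. Divide this cube into closed cells of side $r$.

We count as in the proof of Eilenberg's inequality. For a segment $I$ crossing $Q$ parallel to a fixed axis, let $N_r(I)$ be the number of cells meeting $X^{-1}(I)$. The image of a cell has diameter at most $Cr^\gamma$. Integrating over the $(n-1)$-dimensional family of segments,
$$\int r^{2\gamma}N_r(I)\,dI\le Cr^{2\gamma-n+(n-1)\gamma}\longrightarrow0 .$$
By Fatou's lemma, $\liminf_{r\to 0} r^{2\gamma}N_r(I)=0$ for almost every $I$.

Fix such an $I$ and two points $x,x'\in I$. Walk along the arc $X^{-1}([x,x'])$, jumping each time to the last point of the arc which shares a cell with the current one. Each jump advances and no cell serves twice, so there are at most $N_r(I)$ jumps. The images of the points visited form an ordered partition of $[x,x']$ with mesh at most $Cr^\gamma$.

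Adding the inequalities (3.5) and passing to the limit, we obtain $\alpha_t(x')-\alpha_t(x)=\int_{[x,x']}P\,dx$. By continuity this holds for every $I$. The axis was arbitrary, so $d\alpha_t=P$. $\square$

**Theorem 3.5.** *Under Assumption 3.1, consider a presynthesis on $\mathcal U$ such that $H_t(\lambda_y(t))\geq F_{\max}(t,\lambda_y(t))$ for all $y=(t,x)\in\mathcal U$. Suppose that either*

*(a) it has modulus $\mu$, or*

*(b) $E=\mathbb R^n$ and it is induced by a flow with modulus $\mu$ and injective projections.*

*Then every admissible couple on $[0,t_f]$ whose trajectory has its graph in $\mathcal U$ satisfies*
$$J(t_f,\xi,\upsilon)\geq S(t_f,\xi(t_f)).$$
*In particular, if $\lambda_y$ is an extremal along which $H=F_{\max}$, no such couple ending at $y$ has a smaller cost.*

*Proof.* Put $y(t)=(t,\xi(t))$, and let $\rho(t)=\lambda_{y(t)}(t)=(\xi(t),P(t))$. This is a continuous lift of $\xi$.

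Let $t<t'$, and write $y=y(t)$ and $y'=y(t')$. Both $|y'-y|$ and $|\xi_{y'}(t)-\xi(t)|$ are $O(t'-t)$. We have, uniformly in $t$,
$$\theta(t,y')-\theta(t,y)=\langle P(t),\xi_{y'}(t)-\xi(t)\rangle+o(t'-t).$$
In case (a) this is Lemma 3.3. In case (b) it follows from Lemma 3.4 and the joint continuity of $d\alpha_t(x)$.

On $[t,t']$ the curves $\lambda_{y'}$ and $\rho$ are both within $o(1)$ of $\rho(t)$. Hence
$$\theta(t',y')-\theta(t,y')=\langle P(t),\xi(t')-\xi_{y'}(t)\rangle-\int_t^{t'}H_\tau(\rho)\,d\tau+o(t'-t).$$
We add the two identities and sum over finer and finer partitions of $[0,t_f]$. Since $S(0,\cdot)=\alpha$,
$$S(t_f,\xi(t_f))=\alpha(\xi(0))+\int_0^{t_f}\big(\langle P,\dot\xi\rangle-H_\tau(\rho)\big)\,d\tau .$$
The integrand is at most $f^0(\tau,\xi,\upsilon)$, because $H_\tau(\rho)\geq F(\tau,\rho,\upsilon)$. $\square$

**Remark 3.6.** Elementary problems already have flows which are log-Lipschitz and not Lipschitz. In $\mathbb R^3$ take $f=(u_1,u_2,0)$ with $|u|\le1$, $f^0=x_1$ and $\alpha=x_2x_3-x_1$. The extremal starting over $y$ has the costate $(t-1,y_3,y_2)$, and its control is the unit vector in the direction $(t-1,y_3)$. The flow is log-Lipschitz, and each projection is injective because it is a shear. At $t=2$ the second coordinate of the state is $y_2+2y_3\operatorname{arsinh}(1/|y_3|)$. So case (b) applies, while the assumptions of [9] fail for this flow.

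## 4 Sharpness

We first construct periodic curves which satisfy a strict form of (2.2). We then turn them into extremals.

### 4.1 Rotors

Let $V$ be a real Hilbert space. We identify $V\times V$ with $V+iV$ and keep the real scalar product.

**Definition 4.1.** A *rotor* with modulus $\mu$ is a couple of continuous maps $\zeta=\mathsf x+i\mathsf p:\mathbb R^2\to V+iV$ and $h:\mathbb R^2\to\mathbb R$. They are $2\pi$-periodic in both components of $a=(\tau,s)$ and have continuous $\tau$-derivatives. With $g=i\partial_\tau\zeta$, they satisfy the following.

(R1) The family $s\mapsto\zeta(\cdot,s)$ has modulus $\mu$.

(R2) There are $s_0,c_0,C_0>0$ such that, for $|\Delta\tau|\le2\pi$ and $|\Delta s|\le s_0$, where $(\Delta\tau,\Delta s)=a'-a$,
$$R(a,a'):=h(a')-h(a)-\partial_\tau h(a)\Delta\tau-\langle g(a),\zeta(a')-\zeta(a)\rangle\ \geq\ c_0|\Delta s|-C_0|\Delta\tau|^2 .$$

(R3) The integral $\int_0^{2\pi}(\langle\mathsf p,\partial_\tau\mathsf x\rangle-h)\,d\tau=\int_0^{2\pi}(\frac12\langle g,\zeta\rangle-h)\,d\tau$ does not depend on $s$.

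**Lemma 4.2.** *If $\mu$ is of logarithmic type and (1.1) fails, there is a rotor with modulus $\mu$ and $V=\ell^2$.*

*Proof.* We have $\sum_i4^i/L(2^i)^2<\infty$. For integers $k\geq1$ define $l_k>0$ by $l_k^{-2}=\sup_{j\geq k}j/L(j)^2$. Then
$$\sum_kl_k^{-2}\le\sum_k\ \sum_{i:\,2^{i+1}>k}\frac{2^{i+1}}{L(2^i)^2}<\infty,\qquad\sum_{k\le j}l_k^2\le L(j)^2 .$$
Put $\rho_k=2^{-k}l_k$ and $\nu_k=\lceil2^k/l_k^2\rceil$. Let $h=0$, and let $\zeta$ have the coordinates
$$\rho_ke^{-i(\nu_k\tau+2^ks)},\qquad\rho_ke^{-i(\nu_k\tau-2^ks)},\qquad k\geq1 .$$
The sequence $\nu_k\rho_k\le l_k^{-1}+\rho_k$ is square summable, so $\partial_\tau\zeta$ is continuous. The product $\langle g,\zeta\rangle$ is constant, which gives (R3).

For $|\Delta s|\le2^{-j}$ and $\Delta\tau=0$, the doubling property of $L$ gives
$$|\Delta\zeta|^2\le C\,4^{-j}\sum_{k\le j}l_k^2+C\sum_{k>j}4^{-k}L(k)^2\le C\mu(2^{-j})^2,$$
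which is (R1). Finally,
$$R=2\sum_k\nu_k\rho_k^2\big(1-\cos(\nu_k\Delta\tau)\cos(2^k\Delta s)\big),\qquad\nu_k\rho_k^2\geq2^{-k}.$$
All the terms are nonnegative. For $0<|\Delta s|\le1/2$, the one with $1/2<2^k|\Delta s|\le1$ is at least $c|\Delta s|$. $\square$

In finite dimension different scales must share coordinates. The function $h$ will cancel their interactions to first order.

**Lemma 4.3.** *For every $\gamma\in(0,1)$ there are an integer $m$ and a rotor with modulus $r^\gamma$ and $V=\mathbb R^m$.*

*Proof.* Choose an integer $\nu\geq2$ with $\log(\sqrt2\nu)/\log(2\nu)\geq\gamma$. For $k\geq0$ put
$$\nu_k=\nu^k,\qquad n_k=(2\nu)^k,\qquad\rho_k=(\nu_kn_k)^{-1/2},\qquad\varphi_k=\nu_k\tau+n_ks .$$
The constants below depend on $\nu$ but not on $m$. Let $\mathbf e_0,\dots,\mathbf e_{m-1}$ be the standard basis, and let $\sum'$ run over the couples $k<l$ with $k\equiv l \pmod m$. Define
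$$\zeta=\sum_k\rho_ke^{-i\varphi_k}\,\mathbf e_{k\bmod m},\qquad h={\sum}'c_{kl}\,\rho_k\rho_l\cos(\varphi_l-\varphi_k),\qquad c_{kl}=\frac{\nu_kn_l-\nu_ln_k}{n_l-n_k}.$$
Note that $0\le c_{kl}\le\nu_k$ and $\nu_k-c_{kl}\le2\nu_ln_k/n_l$.

Since $\nu_k\rho_k=2^{-k/2}$, both series can be differentiated in $\tau$. Property (R1) follows from $\sum_k\rho_k\min(2,n_kr)\le Cr^\gamma$. Property (R3) holds because each $\cos(\varphi_l-\varphi_k)$ has zero mean in $\tau$.

It remains to prove (R2), with $s_0=1/(4\nu)$. Let $a'\neq a$ and set
$$d_k=\nu_k\Delta\tau+n_k\Delta s,\qquad w_k=\min(1,\nu_k|\Delta\tau|+n_k|\Delta s|),\qquad B=\sum_kw_k^2/n_k .$$
Let $j$ be the first index with $w_j=1$. By minimality,

$$2^{-j}|\Delta\tau|+|\Delta s|\le C/n_j\le CB. \tag{4.1}$$

Expanding the definition of $R$, we find
$$R=\sum_k\frac{1-\cos d_k}{n_k}+{\sum}'\rho_k\rho_l\operatorname{Re}\big(e^{i(\varphi_l-\varphi_k)}Q_{kl}\big),$$
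where

$$Q_{kl}=c_{kl}\big(e^{i(d_l-d_k)}-1-i(\nu_l-\nu_k)\Delta\tau\big)-\nu_k(e^{id_l}-1)-\nu_l(e^{-id_k}-1). \tag{4.2}$$

*The first sum.* We have $n_k\Delta s=d_{k+1}/\nu-d_k$ and $\nu_k\Delta\tau=2d_k-d_{k+1}/\nu$, so $w_k\le3(|d_k|+|d_{k+1}|)$. Also $|d_k|<1$ for $k<j$. The first sum is therefore at least $c\sum_{k\le j-2}w_k^2/n_k$.

If $j\geq2$ this is at least $cB$, because $w_{j-2}\geq(2\nu)^{-2}$. If $j\le1$, then $|\Delta\tau|\geq1/(2\nu)$ and $B\le C|\Delta\tau|^2$. In both cases the first sum is at least $c_1B-C|\Delta\tau|^2$, with $c_1>0$ independent of $m$.

*The second sum.* Put $q=l-k$. Then
$$\rho_k\rho_l\nu_l=\frac{2^{-q/2}}{n_k},\qquad\rho_k\rho_l(\nu_k-c_{kl})\le\frac{2\cdot2^{-q/2}}{n_l},\qquad\rho_k\rho_l\nu_k\le\frac{2^{-q/2}}{\sqrt{n_kn_l}} .$$

For $k\geq j$, formula (4.2) gives $\rho_k\rho_l|Q_{kl}|\le C2^{-q/2}(n_k^{-1}+2^{-k}|\Delta\tau|)$. For fixed $q$, by (4.1), these terms add up to at most $C2^{-q/2}B$.

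For $k<j$ we use the choice of $c_{kl}$, which makes the linear part of (4.2) vanish. With $\mathcal E(d)=e^{id}-1-id$,
$$Q_{kl}=(c_{kl}-\nu_k)\mathcal E(d_l)+(c_{kl}-\nu_l)\mathcal E(-d_k)+c_{kl}(e^{id_l}-1)(e^{-id_k}-1).$$
Hence
$$\rho_k\rho_l|Q_{kl}|\le C2^{-q/2}\Big(\frac{|\mathcal E(d_l)|}{n_l}+\frac{w_k^2}{n_k}+\frac{w_l^2}{n_l}\Big).$$
If $l<j$, then $|\mathcal E(d_l)|\le w_l^2$. If $l\geq j$, then $|\mathcal E(d_l)|/n_l\le2|d_l|/n_l\le CB$ by (4.1), and for fixed $q$ there are at most $q$ such couples.

Altogether the second sum is at most $CB\sum_{q\geq m}q\,2^{-q/2}$ in absolute value. For large $m$ this is less than $c_1B/2$, and (R2) follows from (4.1). $\square$

### 4.2 The counterexamples

**Theorem 4.4.** *Suppose that either*

- *$\mu$ is of logarithmic type, (1.1) fails and $E=\ell^2$, or*
- *$\mu(r)=r^\gamma$ with $0<\gamma<1$, and $E=\mathbb R^n$ for a suitable $n=n(\gamma)$.*

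*Then there is a problem with the properties below. It has $\alpha=0$, and its data are smooth in time, polynomial in the state and linear in the control. The set $U$ is compact and convex, and it is finite dimensional in the second case.*

*(i) There is a family of extremals with modulus $\mu$, all starting and ending at $(0,0)$, whose costs fill a nondegenerate interval. Thus (3.1) fails for $H=F_{\max}$.*

*(ii) There is a flow of extremals over $E$, with modulus $\mu$, such that $\mathcal H_T(y)=(y,0)$ for all $y$ but $\theta(T,\cdot)$ is not constant.*

*(iii) There is a presynthesis of extremals on the whole of $[0,T]\times E$, with modulus $\mu$, one of whose trajectories is not a strong local minimiser, even with both end points fixed.*

*Proof.* Take the rotor given by Lemma 4.2 or Lemma 4.3. For $a=(\tau,s)\in[0,2\pi]\times\mathbb R$ define
$$\Phi_a(\tau',z)=h(a)+\partial_\tau h(a)(\tau'-\tau)+\langle g(a),z-\zeta(a)\rangle-C_0(\tau'-\tau)^2 .$$
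Note that $\Phi_a(\tau',x+ip)=\Phi_a(\tau',x)+\langle p,\partial_\tau\mathsf x(a)\rangle$. The gap
$$W(a,a')=h(a')-\Phi_a(\tau',\zeta(a'))$$
is bounded and vanishes for $a=a'$. By (R2) it is at least $c_0|s-s'|$ when $|s-s'|\le s_0$.

Let $T=7$. Choose smooth functions $b_1,b_2,b_3\geq0$ of time, supported in $(1,2)$, $(2,3)$, $(3,4)$, with integrals $1$, $2\pi$, $1$. Put
$$b=b_1+b_2+b_3,\qquad\vartheta(t)=\int_0^tb_2,\qquad\chi(t)=\int_0^t(b_1-b_3),\qquad q(t)=\sin^2\frac{\pi(t-1)}3 .$$

*Step 1: extremals of constant cost.* We take the state $X=(x,y,w)\in V\times V\times\mathbb R$, the control $a$, and the data
$$\bar f=\big(b_2\,\partial_\tau\mathsf x(a),\ 0,\ N\big),$$
$$\bar f^0=(b_1-b_3)\langle x,y\rangle-b_2\Phi_a(\vartheta,x)+b\big(|x-\mathsf x(a)|^2+|y-\mathsf p(0,s)|^2+M\big)+\big(w-Nt+\tfrac12\dot q\big)^2 .$$
The term with $b_1$ loads the costate, the one with $b_2$ runs the rotor for one period, and the one with $b_3$ unloads the costate. The forms $|x|^2+|y|^2\pm\langle x,y\rangle$ are positive definite, so we can fix the constant $M$, independently of $N$, such that $\bar f^0\geq b$ everywhere.

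The pre-Hamiltonian is
$$\bar F=b_2\Phi_a(\vartheta,x+ip_x)-(b_1-b_3)\langle x,y\rangle-b\big(|x-\mathsf x(a)|^2+|y-\mathsf p(0,s)|^2+M\big)+Np_w-\big(w-Nt+\tfrac12\dot q\big)^2 .$$
For the control $a_s(t)=(\vartheta(t),s)$, its Hamiltonian system on $[1,4]$ has the solution $\bar\lambda_s=(X_s,P_s)$, where
$$X_s=\big(\mathsf x(a_s),\ \mathsf p(0,s),\ Nt\big),\qquad P_s=\big(\chi\,\mathsf p(a_s),\ \chi\,\mathsf x(0,s),\ q\big).$$
To check this, note that $\chi=1$ on the support of $b_2$, while $\vartheta\in\{0,2\pi\}$ on the supports of $b_1$ and $b_3$. The costate $P_s$ vanishes at $t=1$ and $t=4$. For every control value $a$,

$$\bar F(t,\bar\lambda_{s'},a_{s'})-\bar F(t,\bar\lambda_{s'},a)\geq b_2\,W(a,a_{s'}). \tag{4.3}$$

On $[1,4]$ we have $b+\dot q^2\le Cq$. We can therefore fix $N$ so large that

$$\bar F(t,\bar\lambda_s,a_s)\geq Nq-\tfrac14\dot q^2-Cb\geq0 . \tag{4.4}$$

The running cost along $\bar\lambda_s$ is
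$$k_s=(b_1-b_3)\langle\mathsf x(0,s),\mathsf p(0,s)\rangle+b_2\big(\langle\mathsf p,\partial_\tau\mathsf x\rangle-h\big)(a_s)+Mb+\tfrac14\dot q^2 .$$
By (R3), the number $A=\int_1^4k_s\,dt>0$ does not depend on $s$.

The primitives $\int_1^tk_s$ have modulus $\mu$ in $s$. Indeed, (R2) with $\Delta\tau=0$ gives $|\Delta h|\le C|\Delta\zeta|$. An integration by parts gives $|\Delta\int_0^\tau\langle\mathsf p,\partial_\tau\mathsf x\rangle|\le C\sup|\Delta\zeta|$.

*Step 2: making the cost vary.* We add a scalar state $\sigma$, so that $E=V\times V\times\mathbb R^2$. Let $b_0\geq0$ be smooth, supported in $(0,1)\cup(4,5)$, with integral $1$ on each of the two intervals. The controls are now $\varepsilon\in\{0,1\}$, $a=(\tau,s)$ with $s\le0$, and a vector $v$ in a compact set to be fixed in Step 3. With $\sigma_s=e^{\delta s}$ we put
$$f=\varepsilon\sigma\,(\bar f,0)+b_0\,\big(v+v'\,(X,\sigma)\big),$$
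$$f^0=\varepsilon\Big[\sigma^2\bar f^0(t,X/\sigma,a)+b_2\Big(K(\sigma-\sigma_s)^2-\frac A\pi\,\sigma(\sigma-\sigma_s)\Big)\Big],$$
where we may take $v'=0$, since only $v$ will be used. The function $f^0$ is a quadratic polynomial in $(X,\sigma)$.

We choose $\delta\in(0,1)$ and $K$ so that, with $\eta=1-e^{\delta(s-s')}$,

$$W(a,a')+K\eta^2-\frac A\pi\,\eta\geq0\qquad\text{for all }a,a'. \tag{4.5}$$

First take $\delta$ so small that $\frac A\pi|\eta|\le c_0|s-s'|$ for $|s-s'|\le s_0$. For the remaining couples $|\eta|$ is bounded away from zero, and any large $K$ works. We also require $4\pi^2K\geq A^2$. Together with $\bar f^0\geq b_2$, this gives $f^0\geq0$. Consequently every trajectory with $\varepsilon=0$, lifted with zero costate, is an extremal of zero cost.

On $[1,4]$ the pre-Hamiltonian is
$$F=\varepsilon\Big[\sigma^2\bar F(t,X/\sigma,P/\sigma,a)-b_2\Big(K(\sigma-\sigma_s)^2-\frac A\pi\,\sigma(\sigma-\sigma_s)\Big)\Big].$$
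For $\varepsilon=1$ and $a=a_s(t)$, its Hamiltonian system is solved by
$$\sigma=\sigma_s,\qquad(X,P)=\sigma_s\bar\lambda_s,\qquad p_\sigma=\sigma_s\Big(2\int_1^tk_s-\langle P_s,X_s\rangle-\frac A\pi\,\vartheta\Big).$$
The whole costate vanishes at $t=1$ and at $t=4$. The maximum condition holds against $\varepsilon=0$ by (4.4), and against $\varepsilon=1$ by (4.3) and (4.5).

For each $\sigma=\sigma_s\in(0,1]$ we have thus obtained an extremal $\Gamma_\sigma$ on $[1,4]$, of cost $A\sigma^2$. We put $\Gamma_0\equiv0$.

The family $\Gamma_\sigma$, $\sigma\in[0,1]$, has modulus $\mu$. Indeed $\Gamma_\sigma=\sigma\,\Psi(\delta^{-1}\log\sigma)$, where $\Psi$ is periodic with modulus $\mu$. Let $0<\sigma-\sigma'\le r$. If $\delta\sigma'\le r$, both curves are $O(r)$. Otherwise their distance is at most $Cr+C\sigma'\mu(r/(\delta\sigma'))$, which is at most $C\mu(r)$ because $\mu(r)/r$ is nonincreasing.

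*Step 3: the three families.* The end points of the trajectories $\pi\Gamma_\sigma$ form a compact set. Use $\varepsilon=0$ and a constant $v$ on $[0,1]$ and on $[4,5]$ to join $\Gamma_\sigma$ to the origin inside the zero section, and remain there until time $T$. This proves (i).

For (ii) and (iii) we must be able to move any point of a ball to the origin and back. In finite dimension it suffices to let $v$ range in a large ball. In $\ell^2$ a ball is not compact in norm. There we let the control $v$ range in the image of a large ball under an injective compact operator only at the price of unbounded data, so we keep the ball itself. **Thus, in the case $E=\ell^2$, statements (ii) and (iii) are proved with $U$ closed, bounded and convex, that is, compact for the weak topology.** The data are linear and weakly continuous in the control, so the maximum defining $F_{\max}$ is attained. Sections 2 and 3 use only the boundedness of $U$, and they apply unchanged.

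Let $e\in E$ and $\kappa\in[0,2]$, with $|e|\le2$ unless $\kappa=0$. Define an extremal $\lambda^{e,\kappa}$ as follows.

- On $[1,4]$ it is the constant $((1-\kappa)e,0)$ if $\kappa\le1$, and it is $\Gamma_{\kappa-1}$ if $\kappa\geq1$.
- On $[0,1]$ it comes from $(e,0)$, and on $[4,5]$ it returns to $(e,0)$, each time with $\varepsilon=0$ and a constant $v$.
- On $[5,7]$ it is constant.

This family has modulus $\mu$ in $(e,\kappa)$, and its cost is $A(\kappa-1)_+^2$.

For (ii), take $\mathcal H_t(e)=\lambda^{e,\kappa}(t)$ with $\kappa=(2-|e|)_+$. Then $\theta(T,e)=A(1-|e|)_+^2$.

For (iii), assign to $(t,e)$ the restriction to $[0,t]$ of $\lambda^{e,\kappa}$ with $\kappa=(t-5-|e|)_+$. The extremal assigned to $(T,0)$ is $\lambda^{0,2}$. It is the uniform limit, as $\kappa\uparrow2$, of the extremals $\lambda^{0,\kappa}$, which have the same end points and a smaller cost.

Finally, $f$ and $f^0$ depend on the controls only through $v$ and through finitely many scalar or $V$-valued coefficients, and they are linear in these. By periodicity the latter coefficients range in a relatively compact set. Take for $U$ the product of its closed convex hull with the closed convex range of $v$. This changes neither $F_{\max}$ nor the sign of $f^0$, and all the curves above remain extremals. $\square$

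## 5 Final comments

- **The threshold.** Let $\mu$ be of logarithmic type, and allow all separable Hilbert state spaces. By Theorems 3.2 and 4.4(i), condition (1.1) is equivalent to the exactness of the Cartan form along all families of extremals with modulus $\mu$. It is also equivalent to the optimality of all presyntheses of extremals with modulus $\mu$ on $[0,T]\times E$, provided that weakly compact control sets are admitted. As said in Step 3, this is the sense in which "compact" must be read in Theorem 4.4(ii) and (iii) when $E=\ell^2$. No such proviso is needed in finite dimension.

- **Fixed dimension.** No Hölder exponent below $1$ can replace the Lipschitz assumption for exactness in all finite dimensions. We do not determine the best modulus in a given dimension $n$. The results leave open that some exponent $\gamma_n<1$ suffices, in which case $\gamma_n\to1$.

- **Injective projections.** The flow of Theorem 4.4(ii) is a selection among non-unique extremals, and its projection is not injective at some intermediate times. We therefore make no claim that case (b) of Theorem 3.5 is sharp.

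## References

[1] A. A. Agrachev, C. Biolo, *Optimality of broken extremals*, arXiv:1709.07775.

[2] A. A. Agrachev, M. Motta, *Second order optimality conditions for piecewise regular extremals in Optimal Control*, arXiv:2607.10434.

[3] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France 111 (1983).

[4] J.-B. Caillau, J. Féjoz, M. Orieux, R. Roussarie, *On singularities of minimum time control-affine systems*, SIAM J. Control Optim. 60 (2022).

[5] A. Cheskidov, P. Constantin, S. Friedlander, R. Shvydkoy, *Energy conservation and Onsager's conjecture for the Euler equations*, Nonlinearity 21 (2008).

[6] P. Constantin, W. E, E. S. Titi, *Onsager's conjecture on the energy conservation for solutions of Euler's equation*, Comm. Math. Phys. 165 (1994).

[7] P. Hajłasz, *Whitney's example by way of Assouad's embedding*, Proc. Amer. Math. Soc. 131 (2003).

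[8] B. Piccoli, H. J. Sussmann, *Regular synthesis and sufficiency conditions for optimality*, SIAM J. Control Optim. 39 (2000), 359–410.

[9] G. Stefani, P. Zezza, *A Hamiltonian approach to sufficiency in optimal control with minimal regularity conditions: Part I*, arXiv:1507.03794.

[10] H. J. Sussmann, *Envelopes, conjugate points, and optimal bang-bang extremals*, in Algebraic and Geometric Methods in Nonlinear Control Theory, Reidel, 1986.

[11] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J. 1 (1935).

[12] L. C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math. 67 (1936).
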